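# Principal Angles under Adversarial Perturbations: A Fourth-Power Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that every sample from a high-dimensional Gaussian is moved by at most $\delta$ in $\ell_q$ norm, and that the projector onto the top-$r$ principal subspace has $q\to2$ norm $\kappa$. Awasthi, Chen and Vijayaraghavan bounded the total squared error in estimating this subspace by $O(\sqrt r\,\kappa\delta)$, for a well-conditioned spectrum. We ask how the adversary can distribute this error among the $r$ directions.

The answer is that the principal angles it can force fill a weighted $\ell_4$ ball whose radius does not depend on the rank. We give a polynomial-time algorithm whose angles satisfy
$$\sum_{j\le r}\big(\sqrt{\lambda_j}-\sqrt{\lambda_{r+1}}\big)^2\sin^4\theta_j=O(\kappa^2\delta^2),$$
with no assumption on the size of the eigengap or of $\delta$. For recovering every principal direction, this improves the known tolerance by a factor $\sqrt r$ and the sample size by a factor $r^2$. A lower bound shows that the algorithm is nearly instance-optimal in all unitarily invariant norms at once, whenever the spectrum has a constant relative gap or a flat tail. Constrained variance maximization, the principle behind the earlier estimators, provably fails to give this guarantee.

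## 1 Introduction

Principal components are often computed from data in which every entry is slightly wrong, whether through rounding or through tampering. Awasthi, Chen and Vijayaraghavan [ACV20] modeled this by an adversary who moves all the samples a little. They showed that the resulting error is governed by the $q\to2$ norm of the principal projector.

Their measure of error is the sum of the squared sines of the $r$ principal angles. This sum does not distinguish a slight tilt of every direction from the complete loss of a few. Their bound on it grows like $\sqrt r$, so at large rank it allows a tiny perturbation to erase the leading component. This suggests the following question.

> *Which vectors of principal angles can the adversary force? In particular, can it concentrate its damage on one direction?*

**The model.** Fix $q\in(2,\infty]$. The columns of $A\in\mathbb R^{n\times m}$ are i.i.d. $\mathcal N(0,\Sigma)$. (An unknown mean can be removed by differencing pairs of samples.) The adversary sees $A$ and gives us $\tilde A$.

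- $\tilde A$ is a *$\delta$-perturbation* if every column of $\tilde A-A$ has $\ell_q$ norm at most $\delta$. This is the model of [ACV20].
- $\tilde A$ is an *average $\delta$-perturbation* if $\|\tilde A-A\|_{q,2}\le\delta\sqrt m$. Here $\|B\|_{q,2}$ is the $\ell_q$ norm of the vector of Euclidean row lengths of $B$.

The first condition implies the second, by the triangle inequality in $\ell_{q/2}$.

Let $\Sigma$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and eigenvectors $v_j$, with $\lambda_r>\lambda_{r+1}$. Put
$$\sigma_j=\sqrt{\lambda_j},\qquad g_j=\sigma_j-\sigma_{r+1}\quad(j\le r),\qquad \Pi=\sum_{j\le r}v_jv_j^\top .$$
Throughout, $\kappa$ is an upper bound on the robustness parameter $\|\Pi\|_{q\to2}=\max_{\|x\|_q\le1}\|\Pi x\|_2$.

**Warm up: unequal tilts.** A rough calculation with $\Sigma=\Pi$ and $q=\infty$ suggests the answer. To tilt $v_j$ by a small angle $\theta_j$, the adversary adds entries of size about $\delta$ on $\theta_j^2/\delta^2$ unused coordinates. The added vector has $\ell_1$ norm $\theta_j^2/\delta$. With disjoint supports, the tilts raise the $\infty\to2$ norm by at most $(\sum_j\theta_j^4)^{1/2}/\delta$. So the tilted subspace remains a plausible answer while $\sum_j\theta_j^4\lesssim\kappa^2\delta^2$. Equal angles give the rate $\sqrt r\,\kappa\delta$, but a single squared angle can only reach $\kappa\delta$.

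### 1.1 Our Results

Our main theorem says that no attack does substantially better, even against an efficient estimator. We write $c_0$ for a sufficiently large absolute constant.

**Theorem 1.1 (Algorithm).** *Let $0<\varepsilon\le\sigma_1$ and $m\ge c_0\,\kappa^4n^{4/q}\lambda_1\log n/\varepsilon^2$. With probability at least $0.99$ over $A$, the following holds for every average $\delta$-perturbation. Algorithm 1 returns in polynomial time a rank-$r$ projector $\hat\Pi$ with $\|\hat\Pi\|_{q\to2}\le3\kappa$ and*
$$\big\|\hat\Pi^\perp(\Sigma^{1/2}-\sigma_{r+1}I)_+\hat\Pi^\perp\big\|_F=O(\kappa\delta+\varepsilon).\tag{1}$$
*In particular, if $\theta_1\le\dots\le\theta_r$ are the principal angles between $\hat\Pi$ and $\Pi$, then*
$$\sum_{j\le r}g_j^2\sin^4\theta_j\quad\text{and}\quad\sum_{j\le r}g_j^2\,\|\hat\Pi^\perp v_j\|_2^4\quad\text{are both }O\big((\kappa\delta+\varepsilon)^2\big).\tag{2}$$

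For $\Sigma=I+\Pi$ and $q=\infty$, the guarantees compare as follows, up to constants.

| | [ACV20], efficient algorithm | Theorem 1.1 |
|---|---|---|
| Every angle is small when | $\kappa\delta\ll1/\sqrt r$ | $\kappa\delta\ll1$ |
| Samples used for this | $r^2\kappa^4\log n$ | $\kappa^4\log n$ |
| $\sin^2$ of the $i$-th largest angle, for large $m$ | $\sqrt r\,\kappa\delta/i$ | $\kappa\delta/\sqrt i$ |

Conversely, at every covariance matrix the adversary can prescribe all the angles.

**Theorem 1.2 (Lower Bound).** *Let $n\ge4r$, $\delta>0$, $\gamma\in(0,\frac12]$ and $\omega_j=\sigma_j-\sigma_n$. Let $s\in[0,1]^r$ satisfy*
$$\sum_j\omega_j^2s_j^2\le\kappa^2\delta^2,\qquad\sum_j\omega_j^2s_j\le n^{1-2/q}\delta^2.\tag{3}$$
*There is a matrix $M$ such that $\Sigma'=(I+M)\Sigma(I+M)^\top$, with eigenvalues $\lambda_j'$ and top-$r$ projector $\Pi'$, has the following properties.*

1. *$\lambda_j\le\lambda'_j\le\lambda_j+2\gamma^2(\lambda_j-\lambda_n)$ for $j\le r$, and $\lambda'_{r+1}\le\lambda_{r+1}$.*
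2. *The squared tangents of the principal angles between $\Pi$ and $\Pi'$ are $\gamma^2s_1,\dots,\gamma^2s_r$.*
3. *$\|\Pi'\|_{q\to2}\le(1+3\gamma)\kappa$.*
4. *If $\gamma\le0.01$ and $m\ge c_0\log n$, then with probability at least $0.99$, $(I+M)A$ is both an average $\delta$-perturbation and a $\delta\sqrt{\log(400nm)}$-perturbation of $A$.*

**Discussion of the characterization.** Let $\phi$ be a norm on $\mathbb R^r$ that is invariant under permutations and sign changes. The losses $\phi(\sin\theta)$ are exactly the unitarily invariant norms of $\hat\Pi^\perp\Pi$. Define
$$\mathrm{Opt}_\phi=\max\Big\{\phi(y):\ y\in[0,1]^r,\ \sum_jg_j^2y_j^4\le\kappa^2\delta^2\Big\},\qquad \beta=\frac{\sigma_{r+1}-\sigma_n}{\sigma_r-\sigma_{r+1}}.$$

**Corollary 1.3.** *If $\varepsilon\le\kappa\delta$ in Theorem 1.1, then $\phi(\sin\theta)=O(\mathrm{Opt}_\phi)$ for all $\phi$ simultaneously.*

*Conversely, fix $\phi$ and suppose that $n\ge4r$, $m\ge c_0\log n$ and $n^{1-2/q}\delta\ge\kappa\|g\|_2$. There is a $\Sigma'$ as in Theorem 1.2, with $\gamma=0.01$, such that every estimator has loss $\Omega(\mathrm{Opt}_\phi/(1+\beta))$ with probability at least $0.49$ on one of $\Sigma,\Sigma'$. The adversary needs only perturbations of the size in item 4.*

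We have $\beta=0$ for spiked covariances, however small the gap, and $\beta=O(1)$ whenever $\lambda_{r+1}\le0.9\lambda_r$. For these spectra the bounds match up to constants for average perturbations. In the original model they match up to a factor $\sqrt{\log(nm)}$ in $\delta$. We do not determine the instance-wise rate when $\beta$ is large.

For example, when $\kappa\delta\le g_r$, the values of $\mathrm{Opt}_\phi^2$ are
$$\frac{\kappa\delta}{g_r}\quad\text{(spectral norm)},\qquad\kappa\delta\Big(\sum_{j\le r}g_j^{-2}\Big)^{1/2}\quad\text{(Frobenius norm)}.$$
So the Frobenius rate is also sharpened. The upper and lower bounds stated in [ACV20] are $\kappa\delta\sqrt{r\lambda_1}/(\lambda_r-\lambda_{r+1})$ and, up to logarithms, $\kappa\delta\sqrt{r/\lambda_1}$. These differ by a factor of at least $\lambda_1/\lambda_r$.

Both estimators in [ACV20] maximize $\langle\tilde A\tilde A^\top,X\rangle$. For $q=\infty$ and a robustness budget $\kappa'$, the inefficient one ranges over rank-$r$ projectors with $\|X\|_{\infty\to2}\le\kappa'$. The efficient one ranges over
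$$0\preceq X\preceq I,\qquad\operatorname{tr}X\le r,\qquad\|X\|_1\le r\kappa'^2,\qquad\|X\|_{\infty\to1}\le\kappa'^2.$$
Against these programs the adversary *can* concentrate its damage.

**Proposition 1.4.** *Let $q=\infty$ and $2\le r\le k$. There are a rank-$r$ projector $\Sigma=\Pi$ with $\|\Pi\|_{\infty\to2}^2=\kappa^2=k+r-1$ and a unit vector $v$ in its range with the following property. Let $0<\delta\le1/\kappa$, $m\ge c_0r^3$ and $\kappa'\in[\kappa,10\kappa]$. With probability at least $0.99$, there is a $\delta$-perturbation for which every optimum $X$ of either program has*
$$v^\top Xv=O\Big(\frac{\sqrt{\log m}}{\sqrt r\,\kappa\delta}+\frac{\sqrt r}{\kappa}\Big).$$

Take $\kappa\delta=r^{-1/4}$, $\kappa\approx r$, and $m$ a large polynomial in $r$. The optimum then loses $v$ almost entirely, while all the angles of Algorithm 1 tend to zero.

**Comparison to Prior Work and Related Work.** The closest work is [ACV20], and our lower bound builds on its idea of tilting eigenvectors through a linear coupling. Its tilted vectors are eigenvectors of the new covariance only when the tail of $\Sigma$ annihilates the tilts. We add a correction that handles every tail. We also allow unequal angles and remove the assumption $\kappa\ge2r$. Unlike their algorithm, ours needs an upper bound on $\delta$ as input.

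We take the diagonal relaxation of the $q\to2$ norm from Awasthi, Chatziafratis, Chen and Vijayaraghavan [ACCV19]. Their spectral-norm results approximate the *reconstruction error* within constant factors. This does not control angles when $\lambda_{r+1}$ is comparable to $\lambda_r$.

The papers [dKNS20, Nov23] study a single exactly sparse spike under adversarial perturbations, where there is only one angle. Sparse subspaces without an adversary are treated in [VL13, VCLR13, WLL14], among others. For general covariances one cannot simply extract components one at a time, because deflation can destroy sparsity [KSTZ26].

The correspondence between Lyapunov and Stein inequalities under the Cayley transform is classical [Tau64]. The vertex argument in our lower bound is in the style of Beck and Fiala [BF81].

## 2 Preliminaries

**Norms.** Define $p\in[1,\infty)$ by $1/p+2/q=1$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_q$ is the entrywise norm. The Schatten 4-norm is $\|Z\|_{S_4}=\|Z^\top Z\|_F^{1/2}$, and it satisfies $\|Z^\top Z'\|_F\le\|Z\|_{S_4}\|Z'\|_{S_4}$. We write $Z_+$ for the positive part of a symmetric matrix, and $P^\perp=I-P$. Set
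$$\sigma=\sigma_{r+1},\quad V=[v_1,\dots,v_r],\quad S=\operatorname{diag}(\sigma_1,\dots,\sigma_r),\quad G=S-\sigma I,\quad\Sigma_b=\Pi^\perp\Sigma .$$
For a positive diagonal matrix $H$, let $\|F\|_H=\|H^{1/2}FH^{1/2}\|_F$. This norm is nondecreasing in the entries of $H$. Also $0\preceq Q\preceq Q'$ implies $\|Q\|_H\le\|Q'\|_H$. The left side of (1) equals $\|V^\top\hat\Pi^\perp V\|_G$.

**Robust projections.** The next fact is the dual form of the little Grothendieck inequality [Nes98, ACCV19].

**Fact 2.1.** *There is $d\ge0$ with $\Pi\preceq\operatorname{diag}(d)$ and $\|d\|_p\le\frac\pi2\kappa^2$. Consequently $r^{1/p}\le2\kappa^2$ and $r\le2\kappa^2n^{2/q}$.*

*Proof.* By convex duality, the least value of $\|d\|_p$ is the maximum of $\langle\Pi,Y\rangle$ over $Y\succeq0$ with $\|(Y_{ii})_i\|_{q/2}\le1$. For such $Y$, draw $z\sim\mathcal N(0,Y)$ and let $x_i=\sqrt{Y_{ii}}\operatorname{sign}(z_i)$. Then $\|x\|_q\le1$. The arcsine formula and the Schur product theorem give $\mathbb Exx^\top\succeq\frac2\pi Y$, so $\langle\Pi,Y\rangle\le\frac\pi2\kappa^2$. Finally, $d$ has at least $r$ entries that are at least $1$, and $\|d\|_1\le n^{2/q}\|d\|_p$. ∎

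**Principal angles.** The eigenvalues of $V^\top\hat\Pi^\perp V$ are the numbers $\sin^2\theta_j$.

**Fact 2.2.** *If $Q\succeq0$ has eigenvalues $s_1\le\dots\le s_r$, then $\sum_jg_j^2s_j^2\le\|Q\|_G^2$.*

*Proof.* For $Q\succ0$, Lidskii's theorem [Bha97, Cor. III.4.6] says that $(\log(g_js_j))_j$ is majorized by the logarithms of the eigenvalues of $G^{1/2}QG^{1/2}$. Sum the convex function $e^{2x}$. Singular $Q$ follow by continuity. ∎

## 3 Computational Upper Bound

A variance objective lets many small gains pay for one large loss. We replace it by a matrix inequality, which must hold in every direction separately. To obtain the weights $g_j$, we work with singular values, through the matrix
$$\tilde T=\frac1{\sqrt m}\begin{pmatrix}0&\tilde A\\\tilde A^\top&0\end{pmatrix}.$$

Let $\mathcal X$ be the convex set of symmetric block-diagonal matrices $X=\operatorname{diag}(X_1,X_2)$, with blocks of sizes $n$ and $m$, such that
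$$0\preceq X\preceq I,\qquad X_1\preceq\operatorname{diag}(d)\ \text{ for some $d$ with }\|d\|_p\le2\kappa^2 .$$
We measure symmetric noise matrices by the norm
$$\nu(N)=\min\Big\{\kappa^2\|N_0\|_q+\kappa\|N_1\|_{q,2}+\|N_2\|_F:\ N=\begin{pmatrix}N_0&N_1\\N_1^\top&0\end{pmatrix}+N_2\Big\}.$$
Put $\Delta=\kappa\delta+\varepsilon$. For a threshold $\tau$, consider the following convex feasibility program in $(X,N)$:
$$X\in\mathcal X,\qquad\nu(N)\le5\Delta,\qquad(I-X)(\tilde T-\tau I)+(\tilde T-\tau I)(I-X)\preceq N.\tag{4}$$
The last constraint says that, up to noise, $X$ leaves out nothing above $\tau$. It weakens as $\tau$ grows, and $X=N=0$ is feasible at $\tau=\|\tilde T\|$.

**Algorithm 1.** Input: $\tilde A,r,q,\kappa,\Delta$.

1. Bisect on $[-\Delta,\|\tilde T\|]$ for the smallest feasible $\tau$, to accuracy $\Delta/(8\sqrt{n+m})$. Let $(\tau,X,N)$ be the feasible point found.
2. Set $C=X(2I-X)^{-1}$ and $\hat T=\tau I+C(\tilde T-\tau I)C$.
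3. Take the top $r$ eigenvectors of $\hat T$ and keep their first $n$ coordinates. Apply to them the projector $P_1$ onto the eigenvectors of $X_1$ with eigenvalue at least $\frac12$.
4. Output the projector $\hat\Pi$ onto the span of the resulting vectors. If the span has dimension below $r$, first complete it by directions orthogonal to it and supported on the first $r$ coordinates.

The analysis uses four lemmas, which are proved in Appendix A. The first exhibits a clean matrix behind $\tilde T$ and a solution of (4).

**Lemma 3.1.** *In the setting of Theorem 1.1, with probability at least $0.99$ there are a symmetric $T$ and a matrix $U\in\mathbb R^{m\times r}$ with orthonormal columns such that the following holds. Let $W=\frac1{\sqrt2}\binom VU$ and $X^*=\operatorname{diag}(\Pi,UU^\top)$. Then*
$$TW=WS,\qquad T-\sigma I\preceq WGW^\top .$$
*For every average $\delta$-perturbation, $E=\tilde T-T$ has $\nu(E)\le\Delta$. Moreover, $X^*$ satisfies (4) at $\tau=\sigma$ with some $N$ such that $\nu(N)\le4\Delta$.*

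The second says that robust matrices see only a small amount of noise in Frobenius norm.

**Lemma 3.2.** *For $Z,Z'\in\mathcal X$, we have $\|Z_1B\|_F\le\sqrt2\,\kappa\|B\|_{q,2}$ for all $B$, and $\|ZNZ'\|_F\le2\nu(N)$ for all symmetric $N$.*

The third produces the fourth power, since it bounds the Frobenius norm of a matrix whose eigenvalues will be squared sines.

**Lemma 3.3.** *Let $H$ be positive diagonal and $Q\succeq0$. If $HQ+QH\preceq HF+F^\top H+N$, then $\|Q\|_H\le2\|F\|_H+\frac12\|N\|_F$.*

The fourth lets us round to rank exactly $r$ without any loss in the eigengap.

**Lemma 3.4.** *Let $W$ have $r$ orthonormal columns and let $0\preceq C\preceq I$. Suppose that $\hat M,F_1,F_2$ are symmetric and*
$$W^\top\hat MW\succeq G-F_1,\qquad\hat M\preceq CWGW^\top C+F_2.$$
*Then the projector $P$ onto the top $r$ eigenvectors of $\hat M$ satisfies*
$$\|W^\top P^\perp W\|_G\le46\,\|W^\top(I-C)W\|_G+2\|F_1\|_F+4\|F_2\|_F.$$

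*Proof of Theorem 1.1.* We work on the event of Lemma 3.1.

**Solving the program.** Program (4) consists of linear matrix inequalities and explicit norm bounds, so the ellipsoid method applies. The solution $X^*$ has slack in the bound on $\|d\|_p$, and slack $\Delta$ in the bound on $\nu(N)$. Since $\nu(I)\le\sqrt{n+m}$, we may add $\frac{3\Delta}{4\sqrt{n+m}}I$ to $N$ and move $X^*$ slightly toward $I/2$. Hence for every $\tau\ge\sigma-\Delta/(4\sqrt{n+m})$ in the search interval, the feasible set contains a ball whose radius has polynomial bit size. Step 1 therefore returns, in polynomial time, a feasible point with $\tau\le\sigma$.

Since $W=X^*W$ and $X^*\in\mathcal X$, Lemma 3.2 gives
$$\|W^\top ZN'Z'W\|_F\le2\nu(N')\quad\text{for all symmetric }N'\text{ and all }Z,Z'\in\operatorname{conv}(\mathcal X\cup\{I\}).\tag{5}$$

**The solution nearly contains the principal subspace.** Let $Y=I-X$, $Q_X=W^\top YW$ and $H=S-\tau I\succeq G$. Multiply the last constraint of (4) by $W^\top$ and $W$, and use $TW=WS$:
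$$HQ_X+Q_XH\preceq W^\top(N-2E+XE+EX)W.$$
By (5), the right side has Frobenius norm at most $18\Delta$. Lemma 3.3 gives
$$\|Q_X\|_G\le\|Q_X\|_H\le9\Delta.\tag{6}$$

**Shrinking preserves the signal.** Let $Z=(I+Y)^{-1}$. Then $C=(I-Y)Z$ is the Cayley transform of $Y$, and
$$0\preceq C\preceq X,\qquad I-C\preceq2Y,\qquad Z=\tfrac12(I+C).$$
In particular $C\in\mathcal X$, and $\|W^\top(I-C)W\|_G\le18\Delta$. With $\tilde M=\tilde T-\tau I$,
$$\tilde T-\hat T=Z\big[(I+Y)\tilde M(I+Y)-(I-Y)\tilde M(I-Y)\big]Z=2Z(Y\tilde M+\tilde MY)Z\preceq2ZNZ.$$
Thus $\hat M=\hat T-\sigma I$ satisfies $W^\top\hat MW\succeq G-F_1$, where $F_1=W^\top(2ZNZ-E)W$. By (5), $\|F_1\|_F\le22\Delta$.

In the other direction,
$$\hat M=C(T-\sigma I)C-(\sigma-\tau)(I-C^2)+CEC\preceq CWGW^\top C+CEC,$$
and $\|CEC\|_F\le2\Delta$. Let $P$ be the top-$r$ projector of $\hat T$ and let $Q=W^\top P^\perp W$. Lemma 3.4 yields
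$$\|Q\|_G\le880\Delta.\tag{7}$$

**Returning to $\mathbb R^n$.** For $x\in\mathbb R^r$, let $y$ consist of the first $n$ coordinates of $\sqrt2\,PWx$. Then $\|Vx-y\|_2^2\le2x^\top Qx$, and $P_1y$ lies in the range of $\hat\Pi$. We also have $P_1^\perp\preceq2(I-X_1)$ and $V^\top(I-X_1)V\preceq2Q_X$. Therefore
$$\|\hat\Pi^\perp Vx\|_2^2\le\|P_1^\perp Vx\|_2^2+\|P_1(Vx-y)\|_2^2\le x^\top(4Q_X+2Q)x.$$
By (6) and (7), $\|V^\top\hat\Pi^\perp V\|_G\le1800\Delta$, which is (1). The first bound in (2) follows from Fact 2.2. The second follows by keeping only the diagonal entries.

Finally, let $I_{[r]}$ be the projector onto the first $r$ coordinates. Then $\hat\Pi\preceq P_1+I_{[r]}\preceq2\operatorname{diag}(d)+I_{[r]}$. Hölder's inequality gives $\|\hat\Pi\|_{q\to2}^2\le4\kappa^2+r^{1/p}\le6\kappa^2$. ∎

## 4 Statistical Lower Bound and Instance-Optimality

We tilt each $v_j$ toward a unit vector $u_j$. These vectors must be concentrated enough to preserve robustness. They must also be spread out enough, together with their images under the tail of $\Sigma$, to keep the perturbation small. Let
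$$K=\frac{\Pi^\perp(\Sigma-\lambda_nI)}{\lambda_r-\lambda_n},\qquad\text{so that }\|K\|\le1.$$
The following lemma is proved in Appendix B.

**Lemma 4.1.** *In the setting of Theorem 1.2, there are orthonormal $u_1,\dots,u_r$ with $\Pi u_j=0$ and $u_i^\top\Sigma u_j=0$ for $i\ne j$, such that:*

*(a) $\sum_js_ju_ju_j^\top\preceq\operatorname{diag}(d)$ for some $d$ with $\|d\|_p\le9\kappa^2$.*

*(b) With $\bar u_j=(u_j,Ku_j)\in\mathbb R^{2n}$, the vector $f(i)=\sum_j\omega_j^2s_j\,\bar u_j(i)^2$ has $\|f\|_{q/2}\le64\delta^2$.*

**Construction.** Set $\alpha_j=\gamma^2s_j\le\frac14$, $w_j=\sqrt{\alpha_j}\,u_j$ and $\rho_j=u_j^\top\Sigma u_j\in[\lambda_n,\lambda_{r+1}]$. Let $\eta_j$ be the larger root of
$$\eta(\eta-\lambda_j)=\alpha_j\lambda_j(\eta-\rho_j).\tag{8}$$
At $\eta=\lambda_j$ the left side is at most the right side, so $\eta_j\ge\lambda_j$. Then (8) gives
$$\eta_j-\lambda_j\le\alpha_j(\eta_j-\lambda_n),\qquad\text{and hence}\qquad\eta_j-\lambda_n\le\tfrac43(\lambda_j-\lambda_n).\tag{9}$$
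Define
$$z_j=w_j-\Sigma w_j/\eta_j,\qquad M=\sum_{j\le r}z_jv_j^\top .$$
Then $\Sigma'=\sum_{j\le r}\lambda_j(v_j+z_j)(v_j+z_j)^\top+\Sigma_b$.

*Proof of Theorem 1.2.* By the orthogonality relations and (8), the inner product $\langle v_i+z_i,\,v_j+w_j\rangle$ is $0$ for $i\ne j$ and $\eta_j/\lambda_j$ for $i=j$. Hence
$$\Sigma'(v_j+w_j)=\eta_j(v_j+z_j)+\Sigma w_j=\eta_j(v_j+w_j).$$
Since $\Sigma'-\Sigma_b$ has rank $r$, we have $\lambda'_{r+1}\le\lambda_{r+1}<\eta_j$. So the orthogonal vectors $v_j+w_j$ are the top $r$ eigenvectors of $\Sigma'$, which proves item 2. Item 1 follows from (9). Its bounds are monotone in $\lambda_j$, so they survive sorting the $\eta_j$.

For item 3, Lemma 4.1(a) gives
$$\|\Pi'x\|_2\le\|V^\top x\|_2+\Big(\sum_j\langle w_j,x\rangle^2\Big)^{1/2}\le(1+3\gamma)\kappa\|x\|_q.$$

For item 4, write
$$\sigma_jz_j=\frac{\sigma_j(\eta_j-\lambda_n)}{\eta_j}\,w_j-\frac{\sigma_j(\lambda_r-\lambda_n)}{\eta_j}\,Kw_j.$$
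By (9), both coefficients are at most $\frac43(\lambda_j-\lambda_n)/\sigma_j\le3\omega_j$. The entries in row $i$ of $MA$ are i.i.d. $\mathcal N(0,b_i^2)$, where
$$b_i^2=\sum_j\lambda_jz_j(i)^2\le18\gamma^2\big(f(i)+f(n+i)\big).$$
So $\|b\|_q\le48\gamma\delta\le\delta/2$. By Gaussian and $\chi^2$ tail bounds, with probability at least $0.99$ every row $i$ has length at most $2b_i\sqrt m$ and entries of size at most $b_i\sqrt{2\log(400nm)}$. This proves item 4. ∎

*Proof of Corollary 1.3.* By (2), a constant multiple of $\sin\theta$ is feasible in the definition of $\mathrm{Opt}_\phi$. This is the upper bound.

For the lower bound, let $y$ attain $\mathrm{Opt}_\phi$ and put $s_j=y_j^2/(1+\beta)^2$. We have $\omega_j\le(1+\beta)g_j$, and $\sum_jg_j^2y_j^2\le\|g\|_2\,\kappa\delta$ by Cauchy–Schwarz. Hence (3) holds. By item 2, the loss between $\Pi$ and $\Pi'$ is $\Omega(\phi(y)/(1+\beta))$.

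Under $\Sigma$, the adversary presents $(I+M)A$ whenever this is allowed. Under $\Sigma'$, it does nothing. The two observed laws are within $0.01$ in total variation. The loss obeys the triangle inequality, because $\Pi'^\perp\Pi=(\Pi'^\perp\hat\Pi)\Pi+\Pi'^\perp(\hat\Pi^\perp\Pi)$. So any output is at least half the distance away from one of $\Pi,\Pi'$, and the claim follows. ∎

## A Proofs from Section 3

### A.1 Bounding the Noise

*Proof of Lemma 3.2.* We have $Z_1^2\preceq Z_1\preceq\operatorname{diag}(d)$, and likewise for $Z_1'$ with some $d'$. By Hölder's inequality with exponents $p$ and $q/2$,
$$\|Z_1B\|_F^2\le\sum_id_i\|B_{i,\cdot}\|_2^2\le2\kappa^2\|B\|_{q,2}^2,\qquad\|Z_1N_0Z_1'\|_F^2\le\sum_{i,j}d_id'_jN_0(i,j)^2\le4\kappa^4\|N_0\|_q^2.$$
The two off-diagonal blocks together therefore contribute at most $2\kappa\|N_1\|_{q,2}$. Also $\|ZN_2Z'\|_F\le\|N_2\|_F$. Add the three contributions. ∎

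*Proof of Lemma 3.1.* The matrices $\xi=S^{-1}V^\top A/\sqrt m$ and $A_b=\Pi^\perp A/\sqrt m$ are independent, and $\xi$ has i.i.d. $\mathcal N(0,1/m)$ entries. By Fact 2.1, $m$ exceeds a large multiple of $r+\log n$. Take the polar decomposition $\xi=JU^\top$, with $J=(\xi\xi^\top)^{1/2}$, and define
$$L_b=A_b(I-UU^\top),\qquad L=VSU^\top+L_b,\qquad E_0=\frac1\sigma\Big(L_bL_b^\top-\frac{m-r}m\Sigma_b\Big).$$
If $\sigma=0$, then $L_b=0$ and we set $E_0=0$.

Given $U$, the matrix $\sqrt m\,A_bU$ has $r$ i.i.d. $\mathcal N(0,\Sigma_b)$ columns, and $mL_bL_b^\top$ is a sum of $m-r$ independent outer products of such vectors. We apply the Gaussian singular value bound and Bernstein's inequality [Ver18, Thms. 4.6.1 and 2.8.1], with a union bound over rows and entries. With probability at least $0.99$,
$$\|J-I\|\lesssim\sqrt{\frac rm},\qquad\|A_bU\|_{\infty,2}\lesssim\sigma\sqrt{\frac{r+\log n}m},\qquad\|E_0\|_\infty\lesssim\sigma\sqrt{\frac{\log n}m}.$$
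Now $A/\sqrt m-L=(VS(J-I)+A_bU)U^\top$, and $r\le2\kappa^2n^{2/q}$. Hence
$$\kappa^2\|E_0\|_q+\kappa\|A/\sqrt m-L\|_{q,2}\lesssim\sigma_1\kappa^2n^{2/q}\sqrt{\log n/m}.$$
For large $c_0$ the left side is at most $\varepsilon$. Put $B=\tilde A/\sqrt m-L$ and
$$T=\begin{pmatrix}0&VSU^\top\\USV^\top&0\end{pmatrix}+\begin{pmatrix}-E_0&L_b\\L_b^\top&0\end{pmatrix},\qquad\text{so that}\qquad E=\begin{pmatrix}E_0&B\\B^\top&0\end{pmatrix}.$$
Then $\nu(E)\le\kappa^2\|E_0\|_q+\kappa\|B\|_{q,2}\le\Delta$.

The first summand of $T$ is supported on the range of $X^*$. Its eigenvalues there are $\pm\sigma_j$, and the columns of $W$ are the eigenvectors for the positive ones. The second summand is supported on the kernel of $X^*$. It is at most $\sigma I$, since for $\sigma>0$
$$2x^\top L_by-x^\top E_0x\le\sigma\|y\|_2^2+\frac{\|L_b^\top x\|_2^2}\sigma-x^\top E_0x\le\sigma\|y\|_2^2+\frac{x^\top\Sigma_bx}{\sigma}\le\sigma\big(\|x\|_2^2+\|y\|_2^2\big).$$
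This proves $TW=WS$ and $T-\sigma I\preceq WGW^\top$. It also shows that $Y^*=I-X^*$ commutes with $T$ and that $Y^*(T-\sigma I)\preceq0$.

By Fact 2.1, $X^*\in\mathcal X$. The last constraint of (4) holds at $\tau=\sigma$ with $N=Y^*E+EY^*$. This matrix has diagonal blocks $2E_0$ and $0$, and upper-right block $B(2I-UU^\top)-\Pi B$. Take $N_0=2E_0$ and $N_1=B(2I-UU^\top)$, and place the terms $-\Pi B$ in $N_2$. Lemma 3.2 gives
$$\nu(N)\le2\kappa^2\|E_0\|_q+2\kappa\|B\|_{q,2}+\sqrt2\,\|\Pi B\|_F\le4\Delta.\qquad∎$$

### A.2 From Matrix Inequalities to Angles

*Proof of Lemma 3.3.* The map $\mathcal J(Z)=\int_0^\infty e^{-tH}Ze^{-tH}\,dt$ preserves the semidefinite order. It divides entry $(i,j)$ by $H_{ii}+H_{jj}$. Hence
$$0\preceq Q\preceq\mathcal J(HF)+\mathcal J(HF)^\top+\mathcal J(N).$$
Comparing entries, $\|\mathcal J(HF)\|_H\le\|F\|_H$. Since $\sqrt{H_{ii}H_{jj}}\le\frac12(H_{ii}+H_{jj})$, also $\|\mathcal J(N)\|_H\le\frac12\|N\|_F$. ∎

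*Proof of Lemma 3.4.* The matrix $CWGW^\top C$ has rank at most $r$. Weyl's inequality therefore gives $\lambda_{r+j}(\hat M)\le\lambda_j(F_2)$ for all $j$. So $F_3=(P^\perp\hat MP^\perp)_+$ has $\|F_3\|_F\le\|F_2\|_F$, and $\hat M\preceq P\hat MP+F_3$.

Let $\Phi=I-W^\top CPW$. The two hypotheses give
$$G-F_1\preceq W^\top\hat MW\preceq(I-\Phi)^\top G(I-\Phi)+W^\top(PF_2P+F_3)W.$$
Rearranging,
$$G\Phi+\Phi^\top G\preceq\Phi^\top G\Phi+F_4,\qquad\|F_4\|_F\le\|F_1\|_F+2\|F_2\|_F.\tag{10}$$

Put $Q=W^\top P^\perp W$, $a=\|W^\top(I-C)W\|_G$ and $b=\|Q\|_G$. Since $(I-C)^2\preceq I-C$,
$$\|(I-C)WG^{1/2}\|_{S_4}\le\sqrt a,\qquad\|P^\perp WG^{1/2}\|_{S_4}=\sqrt b.$$
We have $\Phi=Q+F$, where $F=W^\top(I-C)PW$. The triangle inequality in $S_4$ gives
$$\|\Phi^\top G\Phi\|_F=\|G^{1/2}\Phi\|_{S_4}^2\le(\sqrt a+\sqrt b)^2.$$
Writing $F=W^\top(I-C)W-W^\top(I-C)P^\perp W$ gives $\|F\|_G\le a+\sqrt{ab}$.

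Move the terms $GF+F^\top G$ to the right side of (10) and apply Lemma 3.3:
$$b\le2(a+\sqrt{ab})+\tfrac12(\sqrt a+\sqrt b)^2+\tfrac12\|F_4\|_F.$$
Equivalently, $b\le5a+6\sqrt{ab}+\|F_4\|_F$. Since $6\sqrt{ab}\le18a+b/2$, we get $b\le46a+2\|F_4\|_F$. ∎

## B Proof of Lemma 4.1

Relabel the pairs $(\omega_j,s_j)$ so that $s_1\ge\dots\ge s_r$, and put $s_{r+1}=0$. Define
$$c_j=\omega_j^2s_j,\quad\mu_j=\sum_{i\le j}c_i,\quad t_j=16\delta^2\max\Big(\frac{s_j}{\kappa^2},\,n^{-1/p}\Big)^{p-1},\quad a_j=\frac{\mu_j}{t_j},\quad n_j=\lfloor4a_j\rfloor+3r.$$
The $n_j$ are nondecreasing. By (3), $a_j\le n/16$, so $n_j\le n$.

**Choosing the vectors.** Start with $f=0$. At step $j$ we choose $u_j$ and add $c_j\bar u_j(i)^2$ to each $f(i)$. This raises $\|f\|_1$ by at most $2c_j$. So before step $j$, at most $2a_j$ entries of $f$ exceed $t_j$. Call these entries *heavy*.

Consider the vectors $y$ supported on the first $n_j$ coordinates such that

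- $y$ is orthogonal to $v_1,\dots,v_r$, and to $u_i$ and $\Sigma u_i$ for all $i<j$;
- $(y,Ky)$ vanishes on the heavy entries.

They form a subspace of dimension $h\ge n_j-(3r-2)-2a_j\ge2a_j+1$. Within it, let $y$ be a vertex of the polytope $\|(y,Ky)\|_\infty\le1$. At least $h$ entries of $(y,Ky)$ equal $\pm1$, so $2\|y\|_2^2\ge h$. Set $u_j=y/\|y\|_2$.

Each entry of $f$ grows by at most $2c_j/h\le t_j$, and heavy entries do not grow. Thus every entry that changes at step $j$ is at most $2t_j$ afterwards.

**Proof of (b).** For $q=\infty$ we have $t_j=16\delta^2$, so $\|f\|_\infty\le32\delta^2$. For $q<\infty$, step $j$ increases $\sum_if(i)^{q/2}$ by at most $q\,c_j(2t_j)^{q/2-1}$. Using $(p-1)(q/2-1)=1$ and (3),
$$\sum_if(i)^{q/2}\le q\,(32\delta^2)^{q/2-1}\sum_jc_j\Big(\frac{s_j}{\kappa^2}+n^{-1/p}\Big)\le\frac q{16}(32\delta^2)^{q/2}\le(64\delta^2)^{q/2}.$$

**Proof of (a).** The vectors $u_1,\dots,u_j$ are orthonormal and supported on the first $n_j$ coordinates. Therefore
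$$\sum_js_ju_ju_j^\top=\sum_j(s_j-s_{j+1})\sum_{i\le j}u_iu_i^\top\preceq\sum_j(s_j-s_{j+1})I_{[n_j]}=:\operatorname{diag}(d).$$
Here $d_i=s_j$ for $n_{j-1}<i\le n_j$, with $n_0=0$. We use the three estimates
$$s_j^p-s_{j+1}^p\le p\,s_j^{p-1}(s_j-s_{j+1}),\qquad\frac{s_j^{p-1}}{t_j}\le\frac{\kappa^{2p-2}}{16\delta^2},\qquad\sum_j(s_j-s_{j+1})\mu_j=\sum_jc_js_j\le\kappa^2\delta^2.$$
They give
$$\|d\|_p^p=\sum_j(s_j^p-s_{j+1}^p)\,n_j\le3r+\frac p4\,\kappa^{2p}.$$
By Fact 2.1, $\|d\|_p\le6\kappa^2+(p/4)^{1/p}\kappa^2\le9\kappa^2$. ∎

## C Proof of Proposition 1.4

Let $h=r-1$. Take disjoint coordinate sets outside $\{1,\dots,h\}$, one of size $k$ and $h$ of size $200k$. Let $\chi_0,\chi_1,\dots,\chi_h$ be their indicator vectors. Put $v=\chi_0/\sqrt k$ and $\Sigma=vv^\top+\sum_{j\le h}e_je_j^\top$. Then $\kappa^2=k+h\le2k$. We may assume $\kappa\ge2\sqrt r$, since otherwise the claim is trivial.

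Let $\alpha=\delta/\sqrt{2\log(400rm)}$. The adversary adds $\alpha\sum_{j=1}^hA_i(j)\chi_j$ to each sample $A_i$. Then $\tilde A/\sqrt m=F\xi$, where $\xi$ has i.i.d. $\mathcal N(0,1/m)$ entries and
$$F=[\,v,\ e_1+\alpha\chi_1,\ \dots,\ e_h+\alpha\chi_h\,].$$
With probability at least $0.99$, this is a $\delta$-perturbation and $\|\xi\xi^\top-I\|\le1/r$. The square root of the objective, divided by $\sqrt m$, is then within a factor $1\pm1/r$ of $\psi(X)=\|X^{1/2}F\|_F$.

Let $X$ be feasible and put $t=v^\top Xv$. Averaging $x^\top Xx\le\kappa'^2$ over $x=\sum_{j=0}^h\pm\chi_j$ gives $kt+\sum_{j\ge1}\chi_j^\top X\chi_j\le\kappa'^2$. Hence
$$\psi(X)\le\sqrt r+\alpha\sqrt{\kappa'^2-kt}\le\sqrt r+\alpha\kappa'-\frac{\alpha kt}{2\kappa'}.\tag{11}$$

For comparison, let $y=(\kappa'-1)/\sqrt h-1\ge0$. Note that $y^2\le200k/h$, and define the unit vectors
$$u_j=\sqrt{1-\frac{y^2}{200k}}\;e_j+\frac y{200k}\,\chi_j,\qquad\|u_j\|_1\le1+y.$$
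Let $X'$ project onto the span of $u_1,\dots,u_h$ and one coordinate vector in the support of $v$. Then $\|X'\|_{\infty\to1}\le\|X'\|_1\le(\kappa'-1)^2+1\le\kappa'^2$, so $X'$ is feasible for both programs. Its value is
$$\psi(X')\ge\sqrt h\,(1-1/h+\alpha y)\ge\sqrt r+\alpha\kappa'-O(r^{-1/2}+\alpha\sqrt r).$$

By (11), $\psi\le\sqrt r+10$ on the feasible set. So an optimum $X$ satisfies $\psi(X)\ge\psi(X')-O(r^{-1/2})$. Using (11) again,
$$\frac{\alpha kt}{2\kappa'}=O(r^{-1/2}+\alpha\sqrt r).$$
Since $k/\kappa'\ge\kappa/20$, we conclude that $t=O\big(1/(\sqrt r\,\kappa\alpha)+\sqrt r/\kappa\big)$. ∎
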